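# Confidence bands and minimax rates for the conditional distribution in the single index model with an unknown functional index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional distribution function at a given curve $x$ when the index is an unknown element of a Hilbert space. A fixed average of the conditional distribution function is assumed to be monotone and bi-Lipschitz in the index. No Gaussian, spectral or moment condition is placed on the curves. For a link of smoothness $\beta\in[1,2]$ with known regularity constants, we construct a confidence band that is valid for every sample size and every design. We then consider designs in which the slab of width $r$ around $x$, and each of its halves through $x$, have probability of order $r$. The minimax rate is $n^{-\beta/5}$, up to a logarithmic factor, for $1\le\beta<2$. It is $n^{-\beta/(2\beta+1)}$ for $2\le\beta\le3$, and $n^{-3/7}$ for $\beta\ge3$. In this class, the known-index rate is therefore attainable exactly when $2\le\beta\le3$.

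**Key words and phrases:** single functional index model, conditional distribution, small ball probability, confidence band, minimax rate

**Mathematics Subject Classification:** 62G05, 62G15, 62G20, 62R10

## 1 Introduction

A single functional index model lets a response depend on a curve through one linear functional. Its purpose is to make an infinite-dimensional regression as easy as a one-dimensional one. Ait-Saïdi *et al.* (2008) studied the choice of the index by cross-validation. For a fixed index, Attaoui *et al.* (2011) obtained rates for the conditional density, and Ling and Xu (2012) proved asymptotic normality. Hamdaoui *et al.* (2017) treated the conditional distribution function $F(\theta,y,x)$ and proposed a confidence interval under smoothness and small ball conditions. Computing their interval requires the index $\theta$.

With an unknown index of fixed finite dimension, Gaïffas and Lecué (2007) attained the one-dimensional rate in integrated risk. For pointwise risk, Lepski and Serdyukova (2014) and Serdyukova (2026) found a logarithmic price. In infinite dimension, Chen *et al.* (2011) obtained polynomial prediction rates, and Kakade *et al.* (2011) gave dimension-free prediction bounds for monotone links. These average errors do not control the error at a given curve. For Gaussian covariates, Balasubramanian *et al.* (2022) estimated a functional index, and Sawaya *et al.* (2024) estimated the link in high dimension by treating the index error as measurement error.

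The contribution of this paper is to determine what an unknown functional index costs at a given curve when only small ball information on the design is available. The usual small ball condition does not even identify $F(\theta,y,x)$, so we impose it on each half of the slab. We also assume that one average of the conditional distribution function is monotone and bi-Lipschitz in the index. When the slab of width $r$ and its halves have probability of order $r$, the rates are as follows.

| Smoothness of the link | Known index | Unknown index |
|---|---|---|
| $1\le\beta<2$ | $n^{-\beta/(2\beta+1)}$ | $n^{-\beta/5}$, up to a factor $(\log n)^\beta$ |
| $2\le\beta\le3$ | $n^{-\beta/(2\beta+1)}$ | $n^{-\beta/(2\beta+1)}$ |
| $\beta>3$ | $n^{-\beta/(2\beta+1)}$ | $n^{-3/7}$ |

For $1\le\beta\le2$, our estimator is the empirical distribution function of a selected subsample. It runs in polynomial time, chooses its own bandwidth and never estimates $\theta$. Given the regularity constants of the link, it yields a finite-sample band whose validity needs no assumption on the design.

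The selection uses the defensive forecasting rule of Vovk *et al.* (2005), localized at one level of the response, and a balancing step in the manner of Blackwell (1956). That calibrated forecasts with residuals orthogonal to the covariates learn a monotone single index model is an idea of Gollakota *et al.* (2023). Removing a linear bias by balancing covariates is familiar from Athey *et al.* (2018).

Section 2 gives the model, the estimators and the assumptions. Section 3 contains the band, the minimax rates and, as an application, an asymptotically normal estimator. The technical lemmas are proved in Section 4.

## 2 Model and basic assumptions

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable real Hilbert space. Fix $x\in\mathcal H$. We discard the observations with $\|X_i-x\|>1$, and sums over observations run over the remaining ones. Any other radius reduces to this one by scaling.

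For an unknown $\theta$ with $\|\theta\|\le1$, put $U=\langle X-x,\theta\rangle$. We suppose that
$$\mathbb P(Y\le y\mid X)=G(y,U)\qquad\text{on }\{\|X-x\|\le1\},$$
where each $G(\cdot,u)$, $|u|\le1$, is a distribution function. The target is
$$F(y):=F(\theta,y,x)=G(y,0).$$

Let $E_r=\{\|X-x\|\le1,\ |U|\le r\}$, and define
$$\varphi(r)=\mathbb P(E_r),\qquad \psi(r)=\inf_{z\in\mathcal H}\mathbb P\big(E_r,\ \langle X-x,z\rangle\le0\big),$$
$$\bar\varphi(r)=\mathbb E\big[\min(1,r^4/U^4);\ \|X-x\|\le1\big]=\int_1^\infty4t^{-5}\varphi(tr)\,dt .$$
Thus $\varphi$ is the usual small ball function, $\psi$ is the mass of the lightest half of the slab, and $\psi\le\varphi\le\bar\varphi$.

Fix a probability measure $\nu$ on $\mathbb R$ and put
$$Z_i=\nu([Y_i,\infty))\in[0,1],\qquad m(u)=\int G(y,u)\,\nu(dy).$$
Then $\mathbb E(Z_i\mid X_i)=m(U_i)$.

**The selection.** Let $\varepsilon_i$ be independent fair variables in $\{0,1\}$, independent of the data. Responses with $\varepsilon_i=1$ are used for selection, and the others for estimation. Consider all pairs $(h,c)$ with $h=2^{-j}\in[n^{-1/4},1]$ and $c\in\{0,h/2,h,\dots,1\}$. For each pair, let
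$$\chi(p)=\frac{h^2}{\max(h,|p-c|)^2},$$
start with $I=\emptyset$, and process the observations in order.

1. *Forecast.* Form the continuous piecewise linear function
$$R_i(p)=\sum_{j<i}\varepsilon_j\chi(p_j)(Z_j-p_j)\big\{\langle X_j-x,X_i-x\rangle+1+\min(p_j,p)\big\}.$$
Let $p_i$ be its smallest zero in $[0,1]$. If there is none, let $p_i=1$ when $R_i>0$ and $p_i=0$ when $R_i<0$.

2. *Balance.* Let $B_{i-1}=\sum_{j\in I,\,j<i}(X_j-x)$. Add $i$ to $I$ if
$$\varepsilon_i=0,\qquad |p_i-c|\le h,\qquad \langle B_{i-1},X_i-x\rangle\le0.$$

At the end put $N=|I|$ and $Q=\sum_i\chi(p_i)^2$, so that $Q\ge N$. We write $\operatorname{av}$ for the average over $i\in I$.

**The estimators.** Call a pair *admissible* if $N\ge1$ and $Q\le h^4N^2$. Choose the admissible pair with the smallest bandwidth $\hat h$, breaking ties by the smallest $c$, and set
$$\widehat F(y)=\operatorname{av}\mathbf 1\{Y_i\le y\}.\tag{1}$$
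If no pair is admissible, set $\hat h=1$ and let $\widehat F$ be any distribution function.

For smoothness $2<\beta\le3$ we extrapolate from two subsamples. Let $h_1$ be the dyadic number in $[n^{-1/(2\beta+1)},2n^{-1/(2\beta+1)})$ and let $h_2=Mh_1$, where $M$ is a fixed power of two. For each $h_j$, choose the $c$ that maximizes $N^2/Q$. Let $\widehat F_j$ be the corresponding function (1), and let
$$s_j=\operatorname{av}\big\{2(p_i-c)(Z_i-c)-(p_i-c)^2\big\}-\{\operatorname{av}(Z_i-c)\}^2 .$$
Define
$$\widetilde F=\widehat F_1-\frac{s_1}{s_2-s_1}\,(\widehat F_2-\widehat F_1),\tag{2}$$
with $\widetilde F=0$ if this expression is undefined.

We use the following assumptions, with $\beta\ge1$, $L\ge1$ and $\kappa,c_0,C_0>0$.

**(H1)** $c_0r\le\psi(r)\le\varphi(r)\le C_0r$ for $0<r\le1$.

**(H2)** There are coefficients $|G_j(y)|\le L$ such that, for all $y$ and all $|u|\le1$,
$$\Big|G(y,u)-F(y)-\sum_{1\le j<\beta}G_j(y)u^j\Big|\le L|u|^\beta .$$

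**(H3)** $\kappa(u'-u)\le m(u')-m(u)\le L(u'-u)$ for $-1\le u<u'\le1$.

**Comments on the assumptions.** Assumption (H2) is a Hölder condition at one point. Assumption (H3) concerns a single average of $G$, for example $G(y_0,\cdot)$ for one known $y_0$. A decreasing $m$ is covered by changing the sign of $\theta$. Since $0\le m\le1$, necessarily $\kappa\le1/2$.

The function $\psi$ is a local form of the halfspace depth of Tukey (1975). Assumption (H1) holds if $U$ has a bounded density and the law of $X-x$ dominates a symmetric measure under which the slab has mass of order $r$. This covers bounded finite-dimensional densities that are bounded below near $x$. It also covers Gaussian curves with $\operatorname{Var}U>0$ when $x-\mathbb EX$ is in the Cameron–Martin space, and it is preserved by changes of density bounded above and below. It fails at points of zero depth, such as a typical draw from an infinite-dimensional Gaussian law. At such points our band remains valid, but we make no claim about its width.

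**Remark 1.** Neither $\psi$ nor monotonicity can simply be dispensed with. Let $e_0,e_1$ be orthonormal and let $T$ be uniform on $[-1/2,1/2]$.

1. If $X-x=Te_0+e_1/2$, the indices $e_0/2$ and $e_0/2+e_1/4$ give $U=T/2$ and $U=T/2+1/8$. Both have $\varphi(r)\asymp r$. With shifted linear links they give the same data and different values of $F$.
2. If $X-x$ is uniform on $\{\pm e_0/2,\pm e_1/2\}$, then $\psi\ge1/4$ both for $\theta=e_0$ and for $\theta=e_1$. For a binary response, the respective links $0.5-0.4u^2$ and $0.4+0.4u^2$ give the same data and different values of $F$.

## 3 Main results: confidence band and minimax rates for $F(\theta,y,x)$

The first result does not use (H1).

**Theorem 1.** *Assume (H2) with $1\le\beta\le2$, and (H3).*

*(i) Let $0<\gamma<1$ and $\ell_\gamma=\log(12/\gamma)$. For every $n$, conditionally on $X_1,\dots,X_n$, with probability at least $1-\gamma$,*
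$$\sup_y|\widehat F(y)-F(y)|\le\big(L+\sqrt{\ell_\gamma}\big)\hat h^2+L\Big(\frac{5\sqrt{\ell_\gamma}}{\kappa}\,\hat h\Big)^\beta .\tag{3}$$

*(ii) There is a constant $K=K(L,\kappa)$ with the following property. If $r\in(0,1]$ satisfies*
$$\psi(r)>0\qquad\text{and}\qquad nr^4\psi(r)^2\ge K\bar\varphi(r),\tag{4}$$
*then $\mathbb P(\hat h>8Lr)\le3\exp\{-\sqrt{n\psi(r)}\}$.*

The band (3) requires $L$, $\kappa$ and $\beta$. The estimator $\widehat F$ requires none of them.

**Proof.** Extend $m$ to $\mathbb R$ with slope $L$ outside $[-1,1]$, and let $v=m^{-1}$. For a given pair $(h,c)$, put
$$f_i=m(U_i),\qquad \Delta_i=U_i-v(p_i)=v(f_i)-v(p_i).$$
Each addition to $I$ increases $\|B\|^2$ by at most one, so $\|\sum_{i\in I}(X_i-x)\|^2\le N$. Moreover, the numbers $v(p_i)$, $i\in I$, lie in an interval of length $2h/\kappa$. Hence, when $N\ge1$,
$$|\operatorname{av}U_i|\le N^{-1/2},\qquad |U_i|\le N^{-1/2}+\frac{2h}{\kappa}+|\Delta_i-\operatorname{av}\Delta_i|\quad(i\in I).\tag{5}$$
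The argument now rests on two lemmas.

**Lemma 1.** *Assume (H3), and fix a pair $(h,c)$ and $\ell>0$. Conditionally on the curves, with probability at least $1-e^{-\ell}$,*
$$\max\Big\{\kappa^2\sum_i\chi(p_i)\Delta_i^2,\ \ \frac\kappa L\sum_i\chi(p_i)(f_i-p_i)^2\Big\}\le11\sqrt Q+2\ell .$$

**Lemma 2.** *Assume (H3). There is $K=K(L,\kappa)\ge1$ with the following property. Let $r$ satisfy (4), and let $(h,c)$ be a pair with $4Lr\le h\le8Lr$ and $|c-m(0)|\le h/4$. Then, with probability at least $1-3\exp\{-\sqrt{n\psi(r)}\}$,*
$$N\ge1\qquad\text{and}\qquad \frac{N^2}{Q}\ge\frac{n\psi(r)^2}{K\bar\varphi(r)} .$$

Apply Lemma 1 to every pair, with $\ell=\ell_\gamma+\log h^{-2}$. There are at most $3/h$ centres for each dyadic $h$, so the total failure probability is at most $\sum_h(3/h)(\gamma h^2/12)\le\gamma/2$.

An admissible pair has $\sqrt Q\le h^2N$. It also has $N\ge h^{-4}$, because $Q\ge N$. Thus $\ell\le\ell_\gamma h^{-2}\le\ell_\gamma h^2N$, and outside the failure event
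$$\operatorname{av}\Delta_i^2\le(11+2\ell_\gamma)h^2/\kappa^2.$$
By (5), $\kappa\le1/2$ and $\ell_\gamma\ge2$,
$$(\operatorname{av}U_i^2)^{1/2}\le\frac h\kappa\Big(\frac52+\sqrt{11+2\ell_\gamma}\Big)\le\frac{5\sqrt{\ell_\gamma}}{\kappa}h .$$
Assumption (H2) and Jensen's inequality now give, for every admissible pair,
$$\sup_y|\operatorname{av}G(y,U_i)-F(y)|\le Lh^2+L\big(5\sqrt{\ell_\gamma}\,h/\kappa\big)^\beta .\tag{6}$$

Let $\mathcal G$ be generated by the curves, the $\varepsilon_i$, and the responses with $\varepsilon_i=1$. The selected pair, its forecasts and its set $I$ are $\mathcal G$-measurable. Given $\mathcal G$, the responses in $I$ are independent with distribution functions $G(\cdot,U_i)$. For independent variables that need not be identically distributed, Bretagnolle's inequality (Shorack and Wellner, 1986, Chapter 25), with the one-sided constant of Reeve (2024), states that
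$$\mathbb P\Big(\sup_y\big|\operatorname{av}\{\mathbf 1\{Y_i\le y\}-G(y,U_i)\}\big|>tN^{-1/2}\ \Big|\ \mathcal G\Big)\le2e^{1-2t^2}.\tag{7}$$
For $t=\sqrt{\ell_\gamma}$ the right side is less than $\gamma/2$. Together with (6), this proves (i). If no pair is admissible, (3) is trivial.

Part (ii) is trivial if $8Lr\ge1$. Otherwise the grid contains a pair as in Lemma 2, since (4) implies $r\ge n^{-1/4}$. On the event of that lemma, (4) gives $N^2/Q\ge r^{-4}\ge h^{-4}$. The pair is then admissible, and $\hat h\le8Lr$. $\square$

**Remark 2.** Theorem 1 covers general small ball functions. Suppose that $\psi\ge c_0\varphi$, and that $\varphi(tr)\le C_0t^\tau\varphi(r)$ for all $r>0$ and $t\ge1$, with some $\tau<4$. Then $\bar\varphi\le4C_0\varphi/(4-\tau)$. If $r_n\to0$ and $nr_n^4\varphi(r_n)\ge1$, condition (4) holds at a constant multiple of $r_n$. The band therefore has width $O_P(r_n^\beta)$.

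We turn to optimality. Let $\mathcal P_\beta$ be the class of models satisfying (H1)–(H3) with given $\nu,L,\kappa,c_0,C_0$, and let
$$\rho_n=\begin{cases}n^{-\beta/5},&1\le\beta\le2,\\ n^{-\beta/(2\beta+1)},&2\le\beta\le3,\\ n^{-3/7},&\beta\ge3.\end{cases}$$

**Theorem 2.** *Let $\beta\ge1$.*

*(i) There is an estimator $F_n^*$ such that*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P_\beta}\mathbb P\Big(\sup_y|F_n^*(y)-F(y)|>C\rho_n\Big)=0 .$$

*(ii) Let $\mathcal H$ be infinite-dimensional, $c_0\le1/8$, $C_0\ge12$ and $\kappa\le1/56$, and let $L$ be large enough in terms of $\beta$. For every $y$ there is $b>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P_\beta}\mathbb P\big(|T_n-F(y)|\ge b\rho_n'\big)\ge\frac14 .$$
*The infimum is over all estimators, possibly randomized. Here $\rho_n'=\rho_n(\log n)^{-\beta}$ for $\beta<2$, and $\rho_n'=\rho_n$ for $\beta\ge2$.*

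**Proof.** Under (H1) we have $\bar\varphi(r)\le4C_0r/3$, so (4) holds once $nr^5$ exceeds a constant. Theorem 1 then proves (i) for $\beta\le2$, with $F_n^*=\widehat F$. For $\beta>3$, (H2) implies the same assumption with exponent $3$ and a larger $L$. The rest of (i) is therefore given by the next lemma.

**Lemma 3.** *Let $2<\beta\le3$. If $M$ is large enough in terms of $L,\kappa,c_0,C_0$, then $\sup_y|\widetilde F(y)-F(y)|=O_P(\rho_n)$, uniformly over $\mathcal P_\beta$.*

For (ii), call two finite families in $\mathcal P_\beta$ *$a$-confusable* if two conditions hold. First, $F(y)$ is constant on each family, and the two values differ by at least $a$. Second, the uniform mixtures of their sample laws are within $1/2$ in total variation. By the usual testing argument, any estimator then errs by at least $a/2$, with probability at least $1/4$, in one of these models. So (ii) follows from the two lemmas below, which are stated under its conditions on the constants.

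**Lemma 4.** *For $1\le\beta<2$ and large $n$, there are $a$-confusable families with $a\asymp n^{-\beta/5}(\log n)^{-\beta}$. All their models have the same design, which is symmetric about $x$.*

**Lemma 5.** *For $\beta\ge2$ and large $n$, there are two $a$-confusable models with $a\asymp\rho_n$. For $\beta>3$, they have a common two-dimensional design and analytic links.* $\square$

**Remark 3.** If $\theta$ is known, a local polynomial estimator attains at each $y$ the rate $n^{-\beta/(2\beta+1)}$ of Stone (1980), uniformly over $\mathcal P_\beta$. Indeed, by (H1), any weak limit of the measures $r^{-1}\mathbb P(E_r,\,U/r\in\cdot)$ charges every neighbourhood of $0$ and has no atom there. Its support is infinite, so the local moment matrices are uniformly nonsingular. The polynomial losses for $\beta<2$ and $\beta>3$ are thus due to the unknown index.

Finally, an asymptotically exact interval that does not require $L$ or $\kappa$ is obtained by lowering the effective sample size, as in undersmoothing. Let $\widehat F^{(k)}$ be the empirical distribution function of $k$ independent draws from $\widehat F$.

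**Corollary 1.** *Assume (H1)–(H3) with $1\le\beta\le2$, and let $0<F(y)<1$. If $k\to\infty$ and $kn^{-2\beta/5}\to0$, then*
$$\sqrt{\frac{k}{\widehat F^{(k)}(y)\{1-\widehat F^{(k)}(y)\}}}\ \big(\widehat F^{(k)}(y)-F(\theta,y,x)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).$$

**Proof.** Given $\widehat F$, the variable $k\widehat F^{(k)}(y)$ is binomial with parameters $k$ and $\widehat F(y)$. By Theorem 1, $\sqrt k\,|\widehat F(y)-F(y)|\to0$ in probability. The binomial central limit theorem and Slutsky's lemma give the result. $\square$

With $z_{1-\gamma/2}$ the standard normal quantile, an asymptotic $(1-\gamma)$ confidence interval for $F(\theta,y,x)$ is therefore
$$\widehat F^{(k)}(y)\pm z_{1-\gamma/2}\sqrt{\widehat F^{(k)}(y)\{1-\widehat F^{(k)}(y)\}/k}.$$
For $\beta=2$ and $k\sim n\varphi(h_K)$, the conditions on $k$ read $nh_K\to\infty$ and $nh_K^5\to0$. These are the usual conditions on a bandwidth $h_K$ when the index is known.

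## 4 Proofs of the technical lemmas

**Proof of Lemma 1.** In the Hilbert space $\mathcal H\oplus\mathbb R\oplus L^2[0,1]$, put
$$\Phi_i=(X_i-x,\ 1,\ \mathbf 1_{[0,p_i]}),\qquad S_i=\sum_{j\le i}\varepsilon_j\chi(p_j)(Z_j-p_j)\Phi_j .$$
Then $\langle S_{i-1},\Phi_i\rangle=R_i(p_i)$, and the choice of $p_i$ ensures $(Z_i-p_i)R_i(p_i)\le0$. Since $\|\Phi_i\|^2\le3$, expanding the squares gives $\|S_n\|^2\le3Q$.

Let $A=(\theta,-v(0),-v')$, so that $\langle A,\Phi_i\rangle=\Delta_i$. We have $1/L\le v'\le1/\kappa$ almost everywhere. Also $|v(0)|\le1/\kappa$, because $v(m(0))=0$. Hence $\|A\|^2\le1+2/\kappa^2\le9/(4\kappa^2)$. With $\xi_i=2\varepsilon_i(Z_i-p_i)\chi(p_i)\Delta_i$, it follows that
$$\sum_i\xi_i=2\langle S_n,A\rangle\le3\sqrt{3Q}/\kappa .\tag{8}$$

Condition on all the curves and on $(\varepsilon_j,Y_j)_{j<i}$. Then $\xi_i$ lies in an interval of length $2\chi(p_i)|\Delta_i|$, and its mean is
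$$d_i=\chi(p_i)(f_i-p_i)\Delta_i\ \ge\ \chi(p_i)\max\big\{\kappa\Delta_i^2,\ (f_i-p_i)^2/L\big\}.\tag{9}$$
By Hoeffding's lemma, the conditional expectation of $e^{\kappa(d_i-\xi_i)}$ is at most
$$\exp\{\kappa^2\chi(p_i)^2\Delta_i^2/2\}\le e^{\kappa d_i/2}.$$
Thus $\mathbb E\exp\{\kappa\sum_i(d_i/2-\xi_i)\}\le1$, conditionally on the curves. By Markov's inequality and (8), with probability at least $1-e^{-\ell}$,
$$\kappa\sum_id_i\le6\sqrt{3Q}+2\ell\le11\sqrt Q+2\ell .$$
The lemma follows from (9). $\square$

**Proof of Lemma 2.** Write $\psi=\psi(r)$ and $\bar\varphi=\bar\varphi(r)$, and put
$$\ell=\sqrt{n\bar\varphi},\qquad V=\sum_i\chi(p_i)(f_i-p_i)^2 .$$
The constants $C$ below depend only on $L$ and $\kappa$, and not on $K$. Condition (4) and $\psi\le\bar\varphi$ give
$$n\psi\ge Kr^{-4},\qquad h^{-2}\le\ell\le nr^2\psi/\sqrt K .\tag{10}$$
By Lemma 1, outside an event of probability $e^{-\ell}$,
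$$V\le C(\sqrt Q+\ell).\tag{11}$$

*Concerning $Q$.* If $|f_i-c|\le2\max(h,|p_i-c|)$, then $\chi(p_i)\le4\chi(f_i)$. Otherwise $|f_i-p_i|\ge\max(h,|p_i-c|)$, and so $\chi(p_i)(f_i-p_i)^2\ge h^2$. Therefore
$$Q\le16\sum_i\chi(f_i)^2+V/h^2 .$$
Next,
$$\kappa|U_i|\le|f_i-m(0)|\le\tfrac54\max(h,|f_i-c|),$$
which yields $\chi(f_i)^2\le(10L/\kappa)^4\min(1,r^4/U_i^4)$. By Chernoff's inequality, $\sum_i\min(1,r^4/U_i^4)\le2\ell^2$ outside an event of probability $e^{-n\bar\varphi/3}$. With (10) and (11) we obtain $Q\le C\ell^2+C\ell\sqrt Q$. Hence
$$Q\le Cn\bar\varphi,\qquad V\le C\ell .\tag{12}$$

*Concerning $N$.* Let $J$ be the set of $i\le n$ such that
$$\varepsilon_i=0,\qquad\|X_i-x\|\le1,\qquad|U_i|\le r,\qquad\langle B_{i-1},X_i-x\rangle\le0 .$$
The vector $B_{i-1}$ is determined by $(X_j,Y_j,\varepsilon_j)_{j<i}$. By the definition of $\psi$, the conditional probability that $i\in J$ is at least $\psi/2$. So $|J|$ stochastically dominates a binomial variable with parameters $n$ and $\psi/2$, and $|J|\ge n\psi/4$ outside an event of probability $e^{-n\psi/16}$.

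For $i\in J$ we have $|f_i-c|\le Lr+h/4\le h/2$. If moreover $i\notin I$, then $|p_i-c|>h$. In that case $|f_i-p_i|\ge|p_i-c|/2$, and $i$ contributes at least $h^2/4$ to $V$. By (10) and (12),
$$N\ge\frac{n\psi}4-\frac{4V}{h^2}\ge n\psi\Big(\frac14-\frac C{\sqrt K}\Big)\ge\frac{n\psi}8$$
when $K$ is large. Thus $N^2/Q\ge n\psi^2/(C\bar\varphi)$. Take $K\ge\max(C,256)$. Each of the three exceptional probabilities is then at most $e^{-\sqrt{n\psi}}$. $\square$

**Proof of Lemma 3.** All bounds in this proof are uniform over $\mathcal P_\beta$. Note that
$$\rho_n\asymp h_1^\beta\asymp(nh_1)^{-1/2},\qquad\rho_n=o(h_1^2),\qquad nh_1^5\to\infty .$$
Let $I_j$, $N_j$, $Q_j$ and $\operatorname{av}_j$ refer to the pair selected at bandwidth $h_j$. Apply Lemma 2 with $r=h_j/(4L)$. With probability tending to one,
$$N_j\ge N_j^2/Q_j\ge c_1nh_j,\qquad j=1,2,$$
where $c_1\in(0,1]$ does not depend on $M$. Apply also Lemma 1, with $\ell=\log n$, to the $O(n^{1/5})$ pairs with these two bandwidths. With probability tending to one,
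$$\operatorname{av}_j\Delta_i^2=O(\rho_n),\qquad\operatorname{av}_j(f_i-p_i)^2=O(\rho_n).\tag{13}$$
Since $|\Delta_i|\le1/\kappa$ and $\beta>2$, (5) and (13) give
$$|\operatorname{av}_jU_i|=O(\rho_n),\qquad\operatorname{av}_j|U_i|^3\le\operatorname{av}_j|U_i|^\beta=O(\rho_n).\tag{14}$$
Put $A_j=\operatorname{av}_jU_i^2$. By (H2), (7) and (14), uniformly in $y$,
$$\widehat F_j(y)=F(y)+G_2(y)A_j+O_P(\rho_n).\tag{15}$$

*Concerning $A_1$ and $A_2$.* By (5) and (13), $A_j\le9h_j^2/\kappa^2$ for large $n$. Let $\eta=c_1/(4C_0)$. By (H1) and Chernoff's inequality, with probability tending to one, at most $2C_0\eta nh_2\le N_2/2$ observations have $|U_i|\le\eta h_2$. Hence $A_2\ge\eta^2h_2^2/2$. If $M\ge6/(\eta\kappa)$, then
$$h_1^2\le A_2-A_1=O(h_1^2).\tag{16}$$

*Concerning $s_1$ and $s_2$.* Given $\mathcal G$, the variables $Z_i-f_i$, $i\in I_j$, are independent, centred and bounded. Replacing $Z_i$ by $f_i$ therefore changes $s_j$ by $O_P(\rho_n)$. Moreover,
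$$2(p_i-c)(f_i-c)-(p_i-c)^2=(f_i-c)^2-(f_i-p_i)^2 .$$
By (13), $s_j$ equals the empirical variance of $(f_i)_{i\in I_j}$ up to $O_P(\rho_n)$.

Integrating (H2) against $\nu$ gives $f_i-m(0)=m'(0)U_i+O(U_i^2)$, where $\kappa\le m'(0)\le L$. Hence, by (14),
$$s_j=m'(0)^2A_j+O_P(\rho_n).$$
With (16), this yields
$$\frac{s_1}{s_2-s_1}=\frac{A_1}{A_2-A_1}+O_P(\rho_n/h_1^2),\qquad\frac{A_1}{A_2-A_1}=O(1).$$
By (15), $\widehat F_2-\widehat F_1=G_2\,(A_2-A_1)+O_P(\rho_n)=O_P(h_1^2)$. On substitution in (2), the term $G_2A_1$ cancels and the remainder is $O_P(\rho_n)$. $\square$

**Notation for the lower bounds.** Translate so that $x=0$. Let $e_0,e_1,\dots$ be orthonormal, and let $T$ be uniform on $[-1/2,1/2]$. Choose $y_0\le y<y_1$ with $\nu([y_0,y_1))\ge1/2$. The response takes only the values $y_0$ and $y_1$, with
$$\mathbb P(Y=y_0\mid X)=g(3U).$$
Then $F(y)=g(0)$, and the slope of $m$ lies between $\frac32g'$ and $3g'$. So (H3) holds whenever $1/84\le g'\le1/3$ on $[-3,3]$. The basic link is $g_0(t)=1/2+t/12$.

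**Proof of Lemma 4.** We place a high-dimensional perturbation inside the slab, where there are too few observations to learn its coefficient. It hides a rapidly oscillating change of the link, as measurement error does in Fan and Truong (1993).

*The design.* Let $\sigma=c_2n^{-1/5}$, where $c_2$ is a small constant, and let $d=\lfloor\sigma^{-2}\rfloor$. Let $\zeta_1,\dots,\zeta_d$ be independent random signs, independent of $T$. For $\omega\in\{-1,1\}^d$, put
$$X=Te_0+\frac{\mathbf 1\{|T|\le2\sigma\}}{2\sqrt d}\sum_{j=1}^d\zeta_je_j,\qquad\theta_\omega=\frac13\Big(e_0+2\sigma\sum_{j=1}^d\omega_je_j\Big).$$
Both have norm at most one, and
$$3U=T+\mathbf 1\{|T|\le2\sigma\}W_\omega,\qquad W_\omega=\frac\sigma{\sqrt d}\sum_j\zeta_j\omega_j .$$

Conditioning on $\zeta$ gives $\mathbb P(|3U|\le t)\le4t$. For $t\le4\sigma$, this probability is at least $t\,\mathbb P(|W_\omega|\le2\sigma)\ge3t/4$. For $4\sigma\le t\le1/2$, it is at least $2(t-2\sigma)\ge t$. Hence $3r/8\le\varphi(r)\le12r$ for $r\le1$. The design is symmetric, so $\psi\ge\varphi/2$ and (H1) holds.

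*The links.* Put $\Omega=4\sigma^{-1}\log n$ and $a=\Omega^{-\beta}/48$. Let $\Lambda$ be normal with mean $\Omega$ and variance $\sigma^{-2}\log n$, and define
$$w(t)=\mathbb E\cos(\Lambda t)=\cos(\Omega t)\exp\Big(-\frac{t^2\log n}{2\sigma^2}\Big),\qquad g_1=g_0+aw .$$
We have $|w'|\le2\Omega$ and $|w(t)-1|\le\min(2,\Omega^2t^2)\le2|\Omega t|^\beta$. Thus $1/24\le g_1'\le1/8$, both links satisfy (H2) and (H3), and $g_1(0)-g_0(0)=a$. Furthermore,
$$|w(t)|\le n^{-2}\ \text{ for }|t|>2\sigma,\qquad\mathbb P(|\Lambda-\Omega|>\Omega/2)\le2n^{-2}.\tag{17}$$
The two families are $\{(\theta_\omega,g_0)\}_\omega$ and $\{(\theta_\omega,g_1)\}_\omega$.

*Changing one observation.* Let $P_k$ be the law of the sample when $\omega$ is uniform, the first $k$ responses use $g_1$, and the others use $g_0$. Let $D$ denote all observations except the $k$th. The law of $(\omega,D,X_k)$ is the same in the constructions of $P_{k-1}$ and $P_k$, and $X_k$ is independent of $(\omega,D)$. Since $Y_k$ takes two values,
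$$\mathrm{TV}(P_{k-1},P_k)=a\,\mathbb E\big|\mathbb E\{w(3U_k)\mid D,X_k\}\big| .$$
Let $\zeta$ and $W_\omega$ now refer to the $k$th observation. By (17),
$$\mathrm{TV}(P_{k-1},P_k)\le3n^{-2}+\sup_{\Omega/2\le\lambda\le3\Omega/2}\Big(\mathbb E\big|\mathbb E\{e^{\mathrm i\lambda W_\omega}\mid D,\zeta\}\big|^2\Big)^{1/2}.\tag{18}$$

Given $D$, draw $\omega'$ independently from the posterior law of $\omega$, and let $H$ be the Hamming distance between $\omega$ and $\omega'$. The second moment in (18) equals
$$\mathbb E\,e^{\mathrm i\lambda(W_\omega-W_{\omega'})}=\mathbb E\big[\cos(2\lambda\sigma/\sqrt d)^{H}\big].$$
Here $4\log n\le2\lambda\sigma\le12\log n$. For large $n$, the cosine therefore lies in $[0,\exp(-8\log^2n/d)]$, and the second moment is at most
$$e^{-\log^2n}+\mathbb P(H<d/8).\tag{19}$$

*The posterior does not concentrate.* Consider a reference law $\mathbb Q$ under which $\omega$ is uniform and every response in $D$ equals $y_0$ with probability $g_0(T)$. Let $\omega'$ be generated from $D$ by the same kernel as before. Under $\mathbb Q$, $\omega$ is independent of $\omega'$, so Hoeffding's inequality gives $\mathbb Q(H<d/8)\le e^{-d/4}$.

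For either link, $|g(3U)-g_0(T)|$ is at most $|W_\omega|/12+a$ on $\{|T|\le2\sigma\}$, and at most $n^{-2}$ elsewhere. Since $a\le\sigma$, the $\chi^2$ divergence of one observation from the reference law is at most $C\sigma^3$, with $C$ absolute. By the Cauchy–Schwarz inequality,
$$\mathbb P(H<d/8)^2\le\exp(Cn\sigma^3-d/4).$$
Now $n\sigma^3=c_2^5\sigma^{-2}\le2c_2^5d$. For small $c_2$ we obtain $\mathbb P(H<d/8)\le e^{-d/16}$.

Combining this with (18) and (19), and summing over $k$, gives
$$\mathrm{TV}(P_0,P_n)\le\frac3n+n\big(e^{-\log^2n}+e^{-d/16}\big)^{1/2}\longrightarrow0 .$$
Finally, $a\asymp n^{-\beta/5}(\log n)^{-\beta}$. $\square$

**Proof of Lemma 5.** For $2\le\beta\le3$ the classical construction applies. Take $X=Te_0$ and $\theta=e_0/3$, which satisfy (H1). Compare $g_0$ with $g_0(t)+c_3r^\beta w_0(t/r)$, where $r=n^{-1/(2\beta+1)}$ and $w_0$ is a smooth compactly supported function with $w_0(0)=1$. For small $c_3$, both links satisfy (H2) and (H3). The Kullback–Leibler divergence between the samples is at most $Cc_3^2$, and the targets differ by $c_3\rho_n$. Pinsker's inequality completes this case.

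Now let $\beta>3$ and $\delta=c_3n^{-3/7}$. Put
$$X=Te_0+q(T)e_1,\qquad q(t)=t^3-\delta\,\mathbf 1\{|t|>6\delta^{1/3}\}.$$
Let $\Gamma$ be the inverse of $t\mapsto t+t^3$. The first model has index $e_0/3$ and link $g_0$. The second has index $(e_0+e_1)/3$ and link
$$g_1(t)=g_0\big(\Gamma(t+\delta)\big).$$
On $[-4,4]$ we have $1/7\le\Gamma'\le1$. So both links satisfy (H3). They are analytic, and they satisfy (H2) with a constant depending only on $\beta$.

*Verification of (H1).* Since $|q(T)|\le|T|/3$, both models have $\frac23|T|\le|3U|\le\frac43|T|$. This gives $\varphi(r)\le9r$, and $\{|T|\le r/2\}\subset E_r$. It now suffices to show that, for $s\le1/2$ and all real $z_0,z_1$, the set
$$\{t\in[-s,s]:\ z_0t+z_1q(t)\le0\}\tag{20}$$
has length at least $s/2$. Taking $s=r/2$ then gives $\psi(r)\ge r/4$.

If $s\le6\delta^{1/3}$ or $z_1=0$, the function in (20) is odd on $[-s,s]$, and the length is at least $s$. Otherwise, consider the odd cubic $\pi(t)=z_0t+z_1t^3$. If $|\pi(t)|<|z_1|\delta$, then $t$ is within $\delta^{1/3}$ of one of its three complex roots. Such $t$ form a set of length at most $6\delta^{1/3}$. By oddness, $\pi\le-|z_1|\delta$ on a subset of $[-s,s]$ of length at least $s-3\delta^{1/3}\ge s/2$. This subset is contained in (20).

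*Comparison of the models.* If $|T|>6\delta^{1/3}$, then
$$g_1(T+q(T))=g_0\big(\Gamma(T+T^3)\big)=g_0(T),$$
so the two conditional laws coincide. On the remaining event, which has probability $12\delta^{1/3}$, the conditional probabilities differ by at most $\delta/12$. The Kullback–Leibler divergence between the samples is therefore at most $Cn\delta^{7/3}=Cc_3^{7/3}$. For small $c_3$, their total variation distance is at most $1/2$. The targets differ by $\Gamma(\delta)/12\ge\delta/24\asymp n^{-3/7}$. $\square$
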